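# Online Learning with Nasty Experts: The Minimax Regret for Every Balanced Noise Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner follows one of $K$ experts in each of $T$ rounds. It is charged true losses but sees only noisy ones. Papagiannis, Szpankowski and Wu showed that the minimax risk is $\Theta(C\log K)$ when each expert's total absolute noise is at most $C$ and some expert is perfect. We remove the perfect expert and let each expert's noise sequence come from an *arbitrary* known class, assumed only to be balanced (closed under multiplication by $[-1,1]$). Against an oblivious adversary, we determine the minimax regret up to universal constants. With full information, $K$ experts are as hard as $\log K$ consecutive *two-expert* games, each with a fresh noise allowance, played on the worst partition of the horizon. The noise contributes the same term under bandit feedback. The two-expert regret is determined, within $O(\log^2T)$, by the fat-shattering dimension of the cumulative noise. For budgets that do not depend on how time is cut into rounds, and $T\ge\log_2K$, the full-information regret is $\Theta(\sqrt{T\log K}+w\log K)$, where $w$ is the Gaussian width of the cumulative noise over $T/\log K$ rounds. The optimal learners come from a minimax argument. For the latter budgets we also give an efficient full-information learner that is within $O(\log T)$ of optimal.**

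## I. Introduction

The classical theory of expert advice [9] scores the learner on the losses that it observes. When the feedback is late, biased or falsified, those are no longer the losses that matter. Papagiannis, Szpankowski and Wu [17] introduced *nasty experts* to study this situation without stochastic assumptions. In their model the adversary may change each expert's losses by a total absolute amount $C$, and one expert has zero true loss. For $T\ge C\log K$, they prove that the minimax risk is $\Theta(C\log K)$.

The question behind that result is which perturbations a learner can survive, and at what price. Total absolute noise is only one measure, and it can be very misleading. A one-round delay or a zero-mean seasonal bias can have total absolute noise of order $T$, and still be nearly harmless. One would also like to know where the factor $\log K$ comes from, and what replaces it for other kinds of noise.

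This paper answers these questions for every balanced class of per-expert noise sequences, with no assumption on the best expert.

*a) Summary of Results:* Let $\mathsf{Reg}_K(\mathcal N)$ be the minimax regret on the true losses when each expert's noise sequence lies in a known balanced class $\mathcal N$. Our main result (Theorem 1) states that, with full information,

$$\mathsf{Reg}_K(\mathcal N)\asymp\max_{I_1,I_2,\dots}\ \sum_j\mathsf{Reg}_2(\mathcal N|_{I_j}).\tag{1}$$

The maximum is over partitions of the horizon into at most $\lceil\log_2K\rceil$ intervals, and the constants are universal. Thus each doubling of the number of experts lets the adversary use its noise allowance about once more. We also identify the two-expert regret with a martingale width of $\mathcal N$, and treat bandit feedback.

We then evaluate this width. For every balanced class, it is determined within $O(\log^2T)$ by a classical, non-sequential fat-shattering dimension (Theorem 2). For *clock-free* budgets, which are preserved when rounds are merged or split, an ordinary Gaussian width gives the regret up to constants (Theorem 3). For these budgets, one efficient full-information algorithm with one tuning parameter is within $O(\log T)$ of optimal (Theorem 4).

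*b) Related Work:* Stochastic noise is studied in [23], [19], [7], and corrupted i.i.d. losses in [2], [14]. Delayed feedback [22] is a particular perturbation with bounded cumulative effect.

Besides [17], the closest result is due to Asi, Feldman, Kale, Koren, Singhal and Talwar [4]. They obtain regret $\tilde O(\sqrt T)$ while following only polylogarithmically many distinct experts. Run on the noisy losses, their algorithm has true regret $\tilde O(\sqrt T+C)$ under the budget of [17], without a perfect expert. That argument charges every followed expert its full absolute noise, so it cannot use cancellation or other structure in the noise.

Our upper bound uses the minimax approach to Thompson sampling from [20], [8], [15]. We combine it with the atomic decomposition of martingales [13] and the argument behind Doob's $L\log L$ inequality. Our lower bound develops the halving construction of [17]. Martingale characterizations of noiseless regret appear in [18].

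## II. Problem Setup

Let $K\ge2$ and $h:=\lceil\log_2K\rceil$. A *noise class* is a nonempty set $\mathcal N\subset[-1,1]^T$, known to the learner. Throughout, $\mathcal N$ is *balanced*: $\lambda c\in\mathcal N$ whenever $c\in\mathcal N$ and $|\lambda|\le1$. It need not be convex. The game is as follows.

1. Nature fixes true losses $\ell_t\in[0,1]^K$ and noisy losses $\tilde\ell_t\in[0,1]^K$ for all $t\in[T]$. Writing $c_t:=\ell_t-\tilde\ell_t$, it must ensure that $(c_t[k])_{t\le T}\in\mathcal N$ for every $k\in[K]$.
2. In round $t$, the learner selects a distribution $\hat p_t$ and draws $\hat k_t\sim\hat p_t$.
3. The learner then observes $\tilde\ell_t$ (*full information*) or only $\tilde\ell_t[\hat k_t]$ (*bandit feedback*).

The minimax regret is

$$\mathsf{Reg}_K(\mathcal N):=\inf_{\text{learner}}\ \sup_{\ell^T,\tilde\ell^T}\Big\{\mathbb E\sum_{t=1}^T\ell_t[\hat k_t]-\min_k\sum_{t=1}^T\ell_t[k]\Big\}.$$

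The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\rho$ for the noiseless rate, which is $\min\{T,\sqrt{Th}\}$ with full information and $\min\{T,\sqrt{TK}\}$ with bandit feedback.

For an interval $I\subset[T]$, let $\mathcal N|_I$ be the restriction of $\mathcal N$ to $I$. Define a seminorm on $\mathbb R^I$ and the *martingale width* of $I$ by

$$\|x\|_I:=\sup_{c\in\mathcal N}\sum_{t\in I}c_tx_t,\qquad\Gamma(I):=\sup_M\mathbb E\|M\|_I.$$

The second supremum is over all martingales $(M_t)_{t\in I}$ with $|M_t|\le1$. Finally, let

$$\Gamma_h:=\max\sum_j\Gamma(I_j),$$

where the maximum is over partitions of $[T]$ into at most $h$ intervals.

Multiplying $M$ by an independent fair sign does not change $\|M\|_I$. We may therefore take $M$ to be symmetric, and regard it as starting from $0$ just before $I$. Its increments $\Delta M_t$ then satisfy

$$\mathbb E\sum_{t\in I}(\Delta M_t)^2\le1,\qquad\sum_{t\in I}c_tM_t=\sum_{t\in I}S_t\,\Delta M_t,\qquad\text{where }S_t:=\sum_{s\in I,\,s\ge t}c_s.\tag{2}$$

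## III. Main Results

Our first result determines the minimax regret for every noise class.

**Theorem 1.** *For all $T\ge1$, $K\ge2$ and every balanced $\mathcal N$, under either kind of feedback,*

$$\mathsf{Reg}_K(\mathcal N)\asymp\rho+\Gamma_h.$$

*In particular, $\mathsf{Reg}_2(\mathcal N|_I)\asymp\sqrt{|I|}+\Gamma(I)$, and (1) holds with full information.*

Some symmetry is necessary for (1). Suppose that noise can only *increase* the observed losses, by a total of at most $C$ per expert. Then exponential weights has regret $O(\sqrt{Th}+C)$, although each two-expert game of length at least $C$ costs $\Omega(C)$.

The next result removes the martingales at a logarithmic cost. Let $\mathcal S_I$ be the set of tail-sum vectors $(S_t)_{t\in I}$ in (2), as $c$ ranges over $\mathcal N$. Times $t_1,\dots,t_d$ are *$\alpha$-shattered* if there are $r_1,\dots,r_d$ with the following property: for every $\xi\in\{\pm1\}^d$, some $S\in\mathcal S_I$ has $\xi_i(S_{t_i}-r_i)\ge\alpha$ for all $i$. Let $\mathrm{fat}_\alpha(I)$ be the largest such $d$, and put $\Phi(I):=\sup_{\alpha>0}\alpha\sqrt{\mathrm{fat}_\alpha(I)}$.

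**Theorem 2.** *For every balanced $\mathcal N$ and every interval $I$,*

$$\tfrac14\Phi(I)\le\Gamma(I)\lesssim\Phi(I)\log^2(2|I|).$$

Many budgets restrict the path of the cumulative noise and ignore the speed at which it is traversed. For $c\in\mathbb R^m$, let $F_c:[0,m]\to\mathbb R$ be the linear interpolation of the partial sums of $c$, with $F_c(0)=0$. A *resampling* of $c$ is a sequence

$$\big(F_c(u_i)-F_c(u_{i-1})\big)_{i\le N},\qquad0\le u_0\le\dots\le u_N\le m.$$

Resampling can merge entries, split them, insert zeros and truncate. A *clock-free budget* is a nonempty balanced set $\mathcal B$ of finite real sequences that is closed under resampling. Examples include bounds on the total variation, the oscillation or the $p$-variation of $F_c$, and intersections of such bounds.

Put $\mathcal N_n:=\mathcal B\cap[-1,1]^n$. For a standard Brownian motion $B$, let

$$w_n:=\mathbb E\sup_{c\in\mathcal N_n}\sum_{t=1}^nc_tB(t/n).$$

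This is the Gaussian width of the tail sums of $\mathcal N_n$, normalized by $\sqrt n$.

**Theorem 3.** *Let $\mathcal B$ be clock-free, $T\ge h$ and $n:=\lfloor T/h\rfloor$. Under either kind of feedback,*

$$\mathsf{Reg}_K(\mathcal N_T)\asymp\rho+h\,w_n.$$

The learners behind these results are not explicit. For clock-free budgets, an explicit learner comes close.

**Theorem 4.** *In the setting of Theorem 3 with full information, run Algorithm 1 with $V:=81w_n+2\sqrt n$. It uses $O(K\log(2T))$ arithmetic operations per round, and on every instance*

$$\sum_t\langle\hat p_t,\ell_t\rangle-\min_k\sum_t\ell_t[k]\lesssim\log(2T)\cdot\mathsf{Reg}_K(\mathcal N_T).$$

*a) Implications:* Tight rates for particular noise models now follow from short calculations.

**Corollary 1.** *Let $T\ge h$. For each class below, $\mathsf{Reg}_K(\mathcal N)\asymp\min\{T,\rho+\Delta\}$ under either kind of feedback.*

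| | Constraint on each expert's noise | $\Delta$ |
|---|---|---|
| (a) | $\sum_t\lvert c_t\rvert\le C$ | $Ch$ |
| (b) | as in (a), and $\lvert\sum_{t\in I}c_t\rvert\le A$ on every interval, where $0<A\le C\le\infty$ | $\min\{\sqrt{AC}\,h,\ \sqrt{ATh}\}$ |
| (c) | $\sum_tc_t^2\le C^2$ | $C\sqrt{Th}$ |
| (d) | periodic with period $P\ge2$, with zero sum over a period | $Ph$ |

Row (a) is the model of [17] without a perfect expert. Row (b) interpolates between that model and a bound on the net discrepancy alone, which covers a delay of $A$ rounds. In row (d) the total absolute noise can be linear in $T$, yet the added cost does not grow with $T$.

*Proof.* In (a) and (c), the constant martingale is optimal. It gives $\Gamma(I)=\min\{|I|,C\}$ and $\Gamma(I)=\min\{|I|,C\sqrt{|I|}\}$, respectively.

In (d), full periods cancel. Hence $S_t=\sum_{i\le P}c_ia_{i,t}$ for fixed coefficients $a_{i,t}\in\{0,1\}$, and (2) gives

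$$\mathbb E\|M\|_I\le\sum_{i\le P}\mathbb E\Big|\sum_ta_{i,t}\Delta M_t\Big|\le P.$$

The noise can equal $1$ on any $\lfloor P/2\rfloor$ consecutive rounds, so Lemma 1 below gives $\Gamma(I)\asymp\min\{|I|,P\}$. In these three cases a nearly equal partition is optimal up to constants, and Theorem 1 applies.

In (b), let $z$ start at $0$ and jump to the current value of $M$ whenever the two differ by more than $\delta$. The jumps are martingale increments between stopping times, and each exceeds $\delta$ in size. Thus $\mathbb E\sum_t|\Delta z_t|\le1/\delta$. Summation by parts gives $\Gamma(I)\le\delta\min\{C,|I|\}+A/\delta$, and optimizing $\delta$ proves the upper bound.

For the lower bound in (b), put $C':=\min\{C,n\}$ and $N:=\lceil C'/A\rceil$. The budget contains the sequence of $N$ alternating entries $\pm C'/N$. Lemma 5 below gives $w_n+\sqrt n\gtrsim C'/\sqrt N\gtrsim\min\{n,\sqrt{AC'}\}$, and Theorem 3 applies. □

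## IV. Proof of Theorem 1

We begin with elementary properties of the width.

**Lemma 1.** *(i) $\|\mathbf 1\|_I\le\Gamma(I)\le|I|$. (ii) If $I,J$ are adjacent intervals, then $\Gamma(I\cup J)\le\Gamma(I)+\Gamma(J)$. (iii) If $J\subset I$ are intervals, then $\Gamma(J)\le2\Gamma(I)$.*

*Proof.* Parts (i) and (ii) follow from the definitions. For (iii), let $J'$ be the part of $I$ after $J$. The martingale that is zero before $J'$ and equals one fair sign throughout $J'$ shows that $\|\mathbf 1\|_{J'}\le\Gamma(I)$. Now extend a symmetric martingale $M$ on $J$ to a martingale $M'$ on $I$, by making it zero before $J$ and constant afterwards. Then $\|M\|_J\le\|M'\|_I+\|\mathbf 1\|_{J'}$. □

The *greedy partition at level $G$* scans the rounds in order, and closes the current interval as soon as its width exceeds $G$. The last interval may remain unclosed. By Lemma 1, every interval of this partition has width at most $G+1$.

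The key to the upper bound is that the noise collected by a probability martingale is controlled by the entropy it loses.

We use Skorokhod's embedding [12, Theorem A.1]. It says that a square-integrable martingale $(X_t)$ starting from a constant $x$ has the same law as $(B(\tau_t))$. Here $B$ is a Brownian motion started at $x$, and the $\tau_t$ are nondecreasing stopping times with $\mathbb E\tau_t=\mathbb E(X_t-x)^2$.

**Lemma 2.** *Let $X$ be a $[0,1]$-valued martingale on $I=\{a,\dots,b\}$. Then*

$$\mathbb E\|X\|_I\le6\,\Gamma(I)\;\mathbb E\big[X_a+X_b\ln X_b-X_a\ln X_a\big].$$

*Proof.* Condition on $X_a=x$. The case $x=0$ is trivial, so assume $x>0$. Embed $X$ and put $Y(s):=B(s\wedge\tau_b)$. This is a continuous $L^2$-bounded martingale with limit $X_b$, so it stays in $[0,1]$.

Let $\sigma_i$ be the first time that $Y$ equals $2^ix$. Then

$$X_t=x+\sum_{i\ge0}N_t^i,\qquad N^i_t:=Y(\tau_t\wedge\sigma_{i+1})-Y(\tau_t\wedge\sigma_i).$$

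The process $N^i$ vanishes unless $\sigma_i<\infty$. Conditionally on that event, it is a martingale, by optional stopping at the times $\tau_t\vee\sigma_i$. It is also bounded by $2^ix$. Writing $P_i:=\Pr[\sigma_i<\infty]$, we obtain

$$\mathbb E\|X\|_I\le x\,\Gamma(I)\Big(1+\sum_{i\ge0}2^iP_i\Big).\tag{3}$$

Let $Z:=X_b/x$, so that $\mathbb EZ=1$. Optional stopping gives

$$2^iP_i=\mathbb E[Z;\sigma_i<\infty]\le\mathbb E[Z;Z>2^{i-1}]+2^{i-1}P_i.$$

Hence $2^iP_i\le2\,\mathbb E[Z;Z>2^{i-1}]$, and

$$\sum_{i\ge1}2^iP_i\le2\,\mathbb E[Z(1+\log_2^+Z)]\le2+\frac2{\ln2}\Big(\mathbb E[Z\ln Z]+\frac1e\Big).$$

Since $P_0=1$ and $\mathbb E[Z\ln Z]\ge0$, the right side of (3) is at most $6x\,\Gamma(I)(1+\mathbb E[Z\ln Z])$. Finally, $x\,\mathbb E[Z\ln Z]=\mathbb E[X_b\ln X_b]-x\ln x$. □

**Lemma 3.** *Under either kind of feedback, $\mathsf{Reg}_K(\mathcal N)\lesssim\rho+\Gamma_h$.*

*Proof.* The regret is at most $T$, so we may assume $\rho<T$. Then $h\le\rho$.

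Let the learner round each observation down to a multiple of $1/T$, and call the rounded noisy losses $\bar\ell_t$. There are now finitely many deterministic strategies. By the minimax theorem, it suffices to bound the regret against each known, finitely supported prior on instances.

Let $k^*$ minimize $\sum_t\bar\ell_t[k]$. Let $\pi_t$ be its posterior distribution before round $t$, and draw $\hat k_t\sim\pi_t$. This is Thompson sampling. For any prior on loss sequences, it satisfies

$$R:=\mathbb E\sum_t\big(\bar\ell_t[\hat k_t]-\bar\ell_t[k^*]\big)\le\begin{cases}\sqrt{T\ln K/2}&\text{with full information,}\\ \sqrt{2TK}&\text{with bandit feedback.}\end{cases}$$

The second bound is proved in [15]. The first is the argument of [20]: by Pinsker's inequality, a round that reveals mutual information $\iota_t$ about $k^*$ costs at most $\sqrt{\iota_t/2}$, and $\sum_t\iota_t\le\ln K$.

Given the history, $\hat k_t$ is independent of the instance. The true regret is therefore at most

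$$R+1+\|\mathbf 1\|_{[T]}+\mathbb E\sum_t\langle\pi_t,c_t\rangle.$$

The third term is at most $\Gamma_h$. It remains to bound the fourth.

Take the greedy partition $(I_j)$ at level $G:=2\Gamma_h/h$. Suppose that $h$ of its intervals were closed. Merging the $h$-th with all later rounds would give a partition into $h$ intervals, each of width greater than $G/2$ by Lemma 1(iii). This contradicts the definition of $\Gamma_h$. So the greedy partition has at most $h$ intervals.

Each $(\pi_t[k])_t$ is a martingale. Write $I_j=\{a_j,\dots,b_j\}$, and let $H$ denote entropy. Lemma 2 gives

$$\mathbb E\sum_t\langle\pi_t,c_t\rangle\le\sum_{j,k}\mathbb E\|\pi[k]\|_{I_j}\le6(G+1)\sum_j\big(1+\mathbb EH(\pi_{a_j})-\mathbb EH(\pi_{b_j})\big).$$

The expected entropy is nonincreasing and lies in $[0,\ln K]$. The last expression is thus at most $6(G+1)(h+\ln K)\le24\Gamma_h+12h$. □

For the lower bound, we attack a different group of experts in each interval. A general class may not allow a noise sequence to be switched off outside the chosen interval. We therefore arrange that each group has little posterior mass before its turn, and none afterwards.

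**Lemma 4.** *Under either kind of feedback, $\mathsf{Reg}_K(\mathcal N)\gtrsim\rho+\Gamma_h$.*

*Proof.* Since $0\in\mathcal N$, the noiseless lower bounds give $\mathsf{Reg}_K(\mathcal N)\gtrsim\rho$. For bandits this is [5, Theorem 5.1]. With full information, index experts by sign strings, and play independent fair-coin two-expert games on $\min\{T,\lfloor\log_2K\rfloor\}$ nearly equal blocks.

It remains to prove a lower bound of order $\Gamma_h$ with full information. Put $G:=\Gamma_h/(9h)$. If $G<1$, then $\Gamma_h\le\min\{9h,T\}\le3\rho$ and we are done. So assume $G\ge1$.

*The intervals.* The greedy partition at level $G$ closes at least $h$ intervals. Otherwise, its common refinement with a partition attaining $\Gamma_h$ would have fewer than $2h$ pieces. Each would have width at most $2(G+1)\le4G$, giving the contradiction $\Gamma_h\le8hG$.

Let $m$ be the largest integer with $2\cdot32^{m-1}\le K$. Then $h/6\le m\le h$. The first $m$ closed intervals $I_1,\dots,I_m$ satisfy $G<\Gamma(I_j)\le2G$.

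*The hidden expert.* Independently for each $j\le m$, draw:

- a symmetric martingale $M^j$ on $I_j$, bounded by $1$, with $\mathbb E\|M^j\|_{I_j}>G$;
- a sign $\xi_j$ whose conditional mean given $M^j$ is half the last value of $M^j$;
- if $j\ge2$, an independent uniform symbol $a_j\in[16]$.

Index $2\cdot32^{m-1}$ of the experts by the possible values of

$$k^*:=(\xi_1,a_2,\xi_2,\dots,a_m,\xi_m).$$

For $t\in I_j$, let $\mathcal G_t$ be generated by all variables of the earlier intervals, by $a_j$, and by $(M^j_s)_{s\le t}$. After $I_m$, let $\mathcal G_t$ contain everything. Put $\pi_t[k]:=\Pr[k^*=k\mid\mathcal G_t]$.

Let $\mathcal L_j$ be the set of strings that first differ from $k^*$ at the sign $\xi_j$. These sets are disjoint and do not contain $k^*$. The mass that $\pi_t$ gives to the realized set $\mathcal L_j$ is

$$\pi_t(\mathcal L_j)=\begin{cases}32^{i-j}\big(\tfrac12+\tfrac14\xi_iM^i_t\big)&t\in I_i,\ i<j,\\[2pt] \tfrac12-\tfrac14\xi_jM^j_t&t\in I_j,\\[2pt] 0&t\text{ after }I_j.\end{cases}\tag{4}$$

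*The noise.* Given $M^j$, each value of $\xi_j$ has probability at least $1/4$. By the triangle inequality,

$$\mathbb E\big\|\tfrac12\mathbf 1-\tfrac14\xi_jM^j\big\|_{I_j}\ge\tfrac14\,\mathbb E\big\|\tfrac12M^j\big\|_{I_j}>G/8.$$

Choosing a near-maximizer from a countable dense subset of $\mathcal N$, we obtain a random $c^j\in\mathcal N$ with

$$\mathbb E\sum_{t\in I_j}c^j_t\,\pi_t(\mathcal L_j)\ge G/8.$$

By (4), the earlier intervals change this sum by at most $\sum_{i<j}32^{i-j}\cdot\frac34\Gamma(I_i)\le3G/62$ in expectation. Hence

$$\mathbb E\sum_{t=1}^Tc^j_t\,\pi_t(\mathcal L_j)\ge G/16.\tag{5}$$

Give each expert in $\mathcal L_j$ the noise sequence $c^j/4\in\mathcal N$, and give all other experts zero noise. Call the resulting noise vectors $c_t$.

*The losses.* Set

$$\tilde\ell_t:=\tfrac12\mathbf 1-\mathbb E[c_t\mid\mathcal G_t],\qquad\ell_t:=\tilde\ell_t+c_t.$$

Both vectors lie in $[0,1]^K$, so every realization is a valid instance. The learner's observations before round $t$ are $\mathcal G_t$-measurable, and $\mathbb E[\ell_t\mid\mathcal G_t]=\frac12\mathbf 1$. Every learner therefore has expected true loss $T/2$.

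On the other hand, $c_t[k^*]=0$, so

$$\mathbb E\,\ell_t[k^*]=\tfrac12-\mathbb E\big\langle\pi_t,\mathbb E[c_t\mid\mathcal G_t]\big\rangle=\tfrac12-\mathbb E\langle\pi_t,c_t\rangle.$$

By (5), the expected regret is at least $mG/64\gtrsim\Gamma_h$. □

Lemmas 3 and 4 prove the first claim of Theorem 1, and the case $K=2$ gives the second. Over partitions into at most $h$ intervals, $\max\sum_j\sqrt{|I_j|}\asymp\min\{T,\sqrt{Th}\}$. This yields (1).

## V. Proof of Theorem 2

We first prove the upper bound, by chaining. Let $n:=|I|$ and $A:=\sup_{S\in\mathcal S_I}\|S\|_\infty$, and assume $A>0$. Since $\mathcal S_I$ is symmetric, a single time is $\alpha$-shattered for each $\alpha<A$. So $A\le\Phi(I)$. We use two known facts.

- For $0<\varepsilon\le A$, the set $\mathcal S_I$ has an $\varepsilon$-cover in the supremum norm whose cardinality has logarithm $\lesssim(1+\mathrm{fat}_{\varepsilon/4}(I))\ln^2(2nA/\varepsilon)$. See [1] and [3, Theorem 12.8].
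- Square-integrable martingale differences $D_t$ satisfy $\mathbb E\exp\big(\lambda\sum_tD_t-\frac{\lambda^2}2\sum_t(D_t^2+\mathbb E_{t-1}D_t^2)\big)\le1$ for every real $\lambda$ [6].

Let $z^1,\dots,z^N$ be fixed vectors with entries bounded by $\varepsilon$. The second fact, Jensen's inequality and (2) give

$$\mathbb E\max_{i\le N}\sum_tz^i_t\Delta M_t\le\inf_{\lambda>0}\Big(\frac{\ln N}\lambda+\lambda\varepsilon^2\Big)=2\varepsilon\sqrt{\ln N}.\tag{6}$$

Approximate each $S\in\mathcal S_I$ in covers of radii $\varepsilon_j:=A2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$, starting with the cover $\{0\}$. Successive approximations differ by at most $3\varepsilon_j$. The number of possible differences at level $j$ has logarithm $\lesssim(\Phi(I)/\varepsilon_j)^2\ln^2(2n)$.

By (6), each level contributes $\lesssim\Phi(I)\ln(2n)$ to $\mathbb E\sup_S\sum_tS_t\Delta M_t$. The final remainder contributes at most $(A/n)\,\mathbb E\sum_t|\Delta M_t|\le A$. Summing over the levels proves the upper bound.

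For the lower bound, let $d\ge1$ times be $\alpha$-shattered, and put $b:=\lceil\sqrt d\rceil$. Let $M$ take fair steps $\pm1/b$ at these times, stopping if it reaches $\pm1$. Let $\tau\le d$ be the number of steps taken.

We have $\mathbb E\tau\ge d\Pr[\tau=d]$. We also have $\mathbb E\tau=b^2\,\mathbb EM_{\max I}^2\ge d\Pr[\tau<d]$. Hence $\mathbb E\tau\ge d/2$.

Choose $S$ to match the signs of the steps. The terms involving the levels $r_i$ have mean zero, so (2) gives $\Gamma(I)\ge\alpha\,\mathbb E\tau/b\ge\alpha\sqrt d/4$. □

## VI. Proof of Theorem 3

Put $V:=81w_n+2\sqrt n$ and

$$v(N):=\sup\{\|c\|_1:c\in\mathcal B\cap\mathbb R^N\}.$$

The function $v$ is a form of the modulus of variation [11]. It is nondecreasing and subadditive, because $\mathcal B$ is closed under resampling.

**Lemma 5.** *For all $N\ge1$, $\min\{v(N),n\}\le V\sqrt N$.*

*Proof.* If $N>n/4$, then $n\le2\sqrt{nN}$. So let $N\le n/4$. Since $\mathcal B$ is balanced, it suffices to consider $c\in\mathcal B\cap\mathbb R^N$ with $0<a:=\|c\|_1\le n$.

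Split and pad $c$ into $2N$ entries $d_i$ with $|d_i|\le a/N$. Assign to the entries, in order, two adjacent windows each, of $b:=\lfloor n/(4N)\rfloor\ge n/(8N)$ rounds. Spread $d_i/8$ evenly over one of its two windows, and put zeros elsewhere. Every choice of windows gives an element of $\mathcal N_n$.

Let $Y_i,Y_i'$ be the averages of $B(t/n)$ over the two windows of $d_i$. Taking the better window for each $i$ gives

$$w_n\ge\frac1{16}\sum_i|d_i|\,\mathbb E|Y_i'-Y_i|.$$

The difference $Y'_i-Y_i$ combines fewer than $2b$ independent increments of variance $1/n$, with coefficients summing to $b$. Its variance is thus at least $b/(2n)\ge1/(16N)$. It follows that $w_n\ge a/(81\sqrt N)$. □

Every martingale is a Brownian motion run on a different clock. The next lemma shows that the choice of clock gains only a constant factor, even when it is made with knowledge of the whole path. The difficulty is that a fast clock can concentrate much noise at one instant, while $\mathcal N_n$ allows only one unit per round.

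**Lemma 6.** *We have*

$$U:=\mathbb E\sup\Big\{\sum_{t=1}^nc_tB(s_t):c\in\mathcal N_n,\ 0\le s_1\le\dots\le s_n\le1\Big\}\lesssim V.$$

*Proof.* Fix $c$ and $(s_t)$, and let $f(u):=\sum_{t:s_t\le u}c_t$ for $u\in[0,1]$.

*Step 1: Following $f$ at unit speed.* Let $y_0:=0$, and let $y_i$ be the point of $[y_{i-1}-1,y_{i-1}+1]$ nearest to $f(i/n)$. Put $y(u):=y_{\lfloor nu\rfloor}$ and $e:=f-y$.

We have $f(i/n)=F_c(m_i)$ for nondecreasing $m_i$, and $y_i$ lies between $y_{i-1}$ and $f(i/n)$. By induction and the intermediate value theorem, $y_i=F_c(u_i)$ with $u_0=0$ and $u_{i-1}\le u_i\le m_i$. Hence $c'_i:=y_i-y_{i-1}$ defines an element of $\mathcal N_n$.

Both $f$ and $y$ trace values of $F_c$ in order. By Lemma 5 and $\|c\|_1\le n$, any $N$ consecutive increments of either function have absolute sum at most $\min\{V\sqrt N,n\}$. Likewise, $|e|\le\min\{V,n\}$. Summation by parts gives

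$$\sum_tc_tB(s_t)=\sum_ic'_iB(i/n)+e(1)B(1)-\int_0^1e\,dB,$$

where the integral of the step function $e$ is a finite sum. The first two terms have expected supremum at most $w_n+V$. It remains to bound the integral.

*Step 2: The error is rarely large.* For $j\ge0$, put

$$\alpha_j:=2\min\{V2^{-j},n4^{-j}\},\qquad\mu_j:=\min\{1,2V2^j/n\}.$$

The *$j$-th skeleton* of a step function starts at the function's initial value. It is reset to the current value whenever the two differ by more than $\alpha_j$. The skeletons of $f$ and of $e$ have at most $4^j$ pieces, since $4^j$ resets would violate the increment bound of Step 1. We claim that

$$\text{the set }\{|e|>2\alpha_j\}\text{ has length at most }\mu_j.\tag{7}$$

We may assume $2^j\le n/V$, since otherwise $\mu_j=1$. As $V^2\ge n$, this gives $2^j\le V$. Let $g_i$ be the value at $i/n$ of the skeleton of $f$ for $i\ge1$, and let $g_0:=0$. Then $\sum_i|g_i-g_{i-1}|\le V2^j$.

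Let $\delta_i$ be the distance from $y_i$ to the band $[g_i-\alpha_j,g_i+\alpha_j]$. For $i\ge1$ this band contains $f(i/n)$. If $\delta_i>0$, then $y$ has just moved a full unit toward the band. Therefore

$$\delta_i\le\delta_{i-1}+|g_i-g_{i-1}|-1\{\delta_i>0\}.$$

Summing shows that $\delta_i>0$ for at most $V2^j$ indices.

Consider a cell $[i/n,(i+1)/n)$ with $i\ge1$, with $\delta_i=0$, and with no reset of the skeleton of $f$. On this cell $|e|\le2\alpha_j$. At most $V2^j+4^j\le2V2^j$ cells are excluded, which proves (7).

*Step 3: Summing over scales.* Let $e_j$ be the $j$-th skeleton of $e$, with all values of size at most $3\alpha_j$ replaced by zero. Then $|e-e_j|\le4\alpha_j$, and $e_j$ is supported in the set in (7). Also $e_0=0$, and $e_j=e$ for large $j$.

The difference $e_j-e_{j-1}$ is bounded by $20\alpha_j$. It has at most $2\cdot4^j$ pieces, and its support has length at most $2\mu_j$. Thus

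$$\Big|\int_0^1e\,dB\Big|\le20\sum_{j\ge1}\alpha_jZ_j.$$

Here $Z_j$ is the supremum of $\sum|B(b)-B(a)|$ over families of at most $2\cdot4^j$ disjoint intervals $(a,b)\subset[0,1]$ of total length at most $2\mu_j$. It does not depend on $c$ or $(s_t)$.

To bound $Z_j$, divide $[0,1]$ into $m:=\lceil4^j/\mu_j\rceil$ equal cells. Cutting a family at the cell boundaries leaves $O(4^j)$ pieces. Let $Q_i$ be the $\frac13$-Hölder constant of $B$ on cell $i$. Brownian Hölder constants of exponent below $\frac12$ have finite moments, so scaling gives $\mathbb EQ_i^3\lesssim m^{-1/2}$. By Hölder's and Jensen's inequalities,

$$\mathbb EZ_j\lesssim4^{2j/3}\Big(\mathbb E\sum_{i\le m}Q_i^3/m\Big)^{1/3}\lesssim4^{2j/3}m^{-1/6}\le2^j\mu_j^{1/6}.$$

Consequently,

$$\sum_j\alpha_j\mathbb EZ_j\lesssim\sum_{2^j\le n/V}V\Big(\frac{V2^j}n\Big)^{1/6}+\sum_{2^j>n/V}n2^{-j}\lesssim V.\qquad□$$

We now prove Theorem 3. Closure under resampling gives $\mathcal N_T|_I=\mathcal N_{|I|}$, so all intervals of length $n$ have the same width $\gamma$.

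A partition into $h$ intervals of length at least $n$ gives $\Gamma_h\ge h\gamma/2$, by Lemma 1. Conversely, any partition into at most $h$ intervals can be refined into at most $3h$ pieces of length at most $n$. Hence $\Gamma_h\le6h\gamma$. Since $h\sqrt n\le\rho$, it suffices by Theorem 1 to show that

$$w_n/2\le\gamma\lesssim V.$$

For the left inequality, let $\sigma_0:=0$, and let $\sigma_{i+1}$ be the first time after $\sigma_i$ at which $|B-B(\sigma_i)|=1$. Decompose $B(t/n)$ along these times, as in Lemma 2. The $i$-th piece vanishes unless $\sigma_i<1$. Conditionally on that event, it is a martingale bounded by $1$. Orthogonality of the pieces gives $\sum_{i\ge1}\Pr[\sigma_i<1]\le\mathbb EB(1)^2=1$. So $w_n\le2\gamma$.

For the right inequality, embed a symmetric martingale bounded by $1$ as $M_t=B(\tau_t)$, with $\mathbb E\tau_n\le1$. Write

$$M_t=\sum_{i\ge0}\big(B(\tau_t\wedge(i+1))-B(\tau_t\wedge i)\big).$$

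The $i$-th term vanishes unless $\tau_n>i$. That event is independent of the Brownian increments on $[i,i+1]$. Therefore $\gamma\le U\sum_{i\ge0}\Pr[\tau_n>i]\le2U$, and Lemma 6 completes the proof. □

## VII. Proof of Theorem 4

Noise can exploit a learner whose weights oscillate. The weights oscillate only when the observed losses have trends, and a learner can profit from those trends. Algorithm 1 uses this profit to pay for the noise. It maintains multiplicative weights $p_t$, together with copies that lag behind at several scales, and extrapolates away from the copies.

The weight update is of the Prod type [10], and the lagging copies are those used in the study of truncated variation [16]. Trading on the oscillations of a path appears in [21]. Spending an advantage over the experts is also central to [4].

**Algorithm 1** Multiplicative Weights with Multiscale Extrapolation

> **Input:** $K$, $T$, $V$.
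>
> Let $J$ be the largest $j\ge1$ with $2^jV<n$, or $J=1$ if there is none. Let $\eta:=1/(\kappa JV)$, where $\kappa$ is a large universal constant.
>
> For $j\in[J]$, set $\varepsilon_j:=2^{-j-1}$ and $\theta_j:=\frac1{2J}+\frac12 1\{j=1\}$.
>
> Initialize $p_1$ and $y_1^1,\dots,y_1^J$ to the uniform distribution.
>
> **for** $t=1,\dots,T$ **do**
> 1. Set $\bar y_t:=\sum_j\theta_jy^j_t$, and draw $\hat k_t$ from $\hat p_t:=(1+\|\bar y_t\|_1)\,p_t-\bar y_t$.
> 2. Observe $\tilde\ell_t$, and set $r_t[k]:=\langle p_t,\tilde\ell_t\rangle-\tilde\ell_t[k]$.
> 3. Set $p_{t+1}[k]:=p_t[k](1+\eta r_t[k])$.
> 4. Let $y^j_{t+1}[k]$ be the point of $[e^{-\varepsilon_j}p_{t+1}[k],\,e^{\varepsilon_j}p_{t+1}[k]]$ nearest to $y^j_t[k]$.
>
> **end for**

Since $\langle p_t,r_t\rangle=0$ and $\eta\le\frac12$, each $p_t$ is a distribution. So is $\hat p_t$, because $1+e^{-1/4}-e^{1/4}>0$.

If $2V\ge n$, the regret is at most $T\le4hV$, which suffices by Theorem 3. We therefore assume $2V<n$. Define

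$$L_j:=\sum_t\|y^j_{t+1}-y^j_t\|_1,\qquad\Lambda:=\sum_j\theta_j\varepsilon_jL_j.$$

**Lemma 7.** *For every $k$,*

$$\sum_t\big(\langle\hat p_t,\tilde\ell_t\rangle-\tilde\ell_t[k]\big)\le\frac{\ln K}\eta+3\eta T-\frac\Lambda\eta.$$

*Proof.* The left side equals $\sum_tr_t[k]+\sum_t\langle\bar y_t,r_t\rangle$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. Since $p_{T+1}[k]\le1$, this gives $\sum_tr_t[k]\le\ln K/\eta+\eta T$.

For each $j$, consider the potential

$$\Psi(p,y):=\sum_k\Big(p[k]-y[k]+y[k]\ln\frac{y[k]}{p[k]}\Big)\ge0$$

evaluated at $(p_t,y^j_t)$. It starts at zero. Step 3 changes it by

$$-\sum_ky^j_t[k]\ln(1+\eta r_t[k])\le-\eta\langle y^j_t,r_t\rangle+2\eta^2.$$

Its derivative in $y[k]$ is $\ln(y[k]/p[k])$, so Step 4 decreases it by at least $\varepsilon_j\|y^j_{t+1}-y^j_t\|_1$. Hence $\sum_t\langle y^j_t,r_t\rangle\le2\eta T-\varepsilon_jL_j/\eta$. Averaging with the weights $\theta_j$ proves the lemma. □

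**Lemma 8.** *We have $\sum_t\langle\hat p_t,c_t\rangle\lesssim JV(1+\Lambda)+hV$, with a constant that does not depend on $\kappa$.*

*Proof.* Fix $j\le J$. Since $2^jV<n$, Lemma 5 gives $v(4^j)\le2^jV$. By subadditivity, the sum of any $c\in\mathcal N_T$ over a union of $N$ intervals has absolute value at most

$$v(2N)\le V(2^j+2N2^{-j}).$$

Given $x\in\mathbb R^T$, apply this to the level sets $\{t:x_t>u\}$ and $\{t:x_t<-u\}$, and integrate over $u>0$. Their numbers of intervals integrate to at most $|x_1|+\sum_t|x_{t+1}-x_t|$. Thus

$$\sum_tx_tc_t\lesssim V\Big(2^j\max_t|x_t|+2^{-j}\sum_t|x_{t+1}-x_t|\Big).\tag{8}$$

Next, we approximate $\hat p_t$ using only the first $j$ copies. Let $q^0_t:=0$ and

$$z^j_t:=\sum_i\theta_iy_t^{\min\{i,j\}},\qquad q^j_t:=(1+\|z^j_t\|_1)\,y^j_t-z^j_t.$$

Coordinatewise, $|y^i_t-p_t|\le2\varepsilon_ip_t$, and so $|\hat p_t-q^j_t|\lesssim\varepsilon_jp_t$. The map $(y,z)\mapsto(1+\|z\|_1)y-z$ is $O(1)$-Lipschitz in $\|\cdot\|_1$ on vectors of mass at most $2$. The differences $x^j_t:=q^j_t-q^{j-1}_t$ therefore satisfy

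$$|x^j_t|\lesssim\varepsilon_jp_t,\qquad\sum_t\|x^j_{t+1}-x^j_t\|_1\lesssim\sum_{i\le j}L_i.$$

Moreover, $\sum_k\max_tp_t[k]\le2\sum_k\max_ty^1_t[k]\le2(1+L_1)$. Applying (8) to each expert and each scale gives

$$\sum_t\langle q^J_t,c_t\rangle\lesssim V\sum_{j\le J}\Big(1+L_1+\varepsilon_j\sum_{i\le j}L_i\Big)\lesssim V\Big(J+JL_1+\sum_i\varepsilon_iL_i\Big)\lesssim JV(1+\Lambda).$$

The last step uses $\theta_1\ge\frac12$ and $\theta_i\ge\frac1{2J}$.

Finally, the choice of $J$ gives $\varepsilon_J\le V/n$. So $\sum_t\langle\hat p_t-q^J_t,c_t\rangle\lesssim TV/n\le2hV$. □

The comparator's true and noisy cumulative losses differ by at most $v(1)\le V$. Add Lemmas 7 and 8, and take $\kappa$ large enough that the coefficient of $\Lambda$ is nonpositive. Since $T\le2hn\le hV^2$, the true regret is $O(JhV)$. We have $J\lesssim\log(2T)$, and $hV\asymp\mathsf{Reg}_K(\mathcal N_T)$ by Theorem 3. This proves Theorem 4. □

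**Problem 1** (Open Problem)**.** *Can the factor $\log(2T)$ in Theorem 4 be removed? Is there a polynomial-time learner that attains the rate of Theorem 1 for every balanced class, given an oracle for linear optimization over $\mathcal N$?*
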